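# Revenue Sharing Without Price Collusion in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Competing clients in cross-silo federated learning can be rewarded for their data by dividing total revenue according to contributions. Huang, Ke, and Liu showed that this also leads to monopoly prices, and then assumed that clients price competitively anyway. This article asks whether the sharing rule itself can keep prices competitive. We consider clients with distinct model accuracies and customers with a log-concave valuation density. A rule makes non-negative payments and sees only the contributions, the accuracy ranking, prices, and sales. It is price-neutral if it leaves the set of pure price equilibria unchanged in every such market. With two clients, a price-neutral rule that pays out all revenue transfers nothing in equilibrium. We therefore let the server keep a remainder. For all positive contribution weights, we determine the largest fraction of the promised shares that a deficit-free price-neutral rule can guarantee. Its worst-case value lies between 0.85 and 0.87. With three or more clients, a closed-form price-neutral rule pays out all revenue and guarantees two thirds of every share. The constructions rest on one observation: a stake in the leader's revenue gives the runner-up no reason to raise its price once it is discounted exponentially in the ratio of their prices.**

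***Index Terms*—Federated learning, business competition, revenue sharing, collusion, mechanism design.**

## I. Introduction

In cross-silo federated learning (FL), organizations such as banks or hospitals train a common model with the help of a server. Each then fine-tunes the model and sells services based on it, often to the same customers. A client that contributes data bears a privacy cost and strengthens its rivals, so it may need to be paid.

Huang, Ke, and Liu [1] model this as a three-stage game of data contribution, pricing, and purchasing. They propose paying client $n$ a fraction $g_n$ of total revenue, where $g_n$ reflects its contribution. In their experiments this improves the global model considerably.

They also identify a difficulty. A client that receives a fixed fraction of total revenue sets its price to maximize total revenue, so customers face the monopoly price [1, Theorem 5]. Citing antitrust law, they continue under the restriction that clients charge the same prices as without sharing. Those prices are not an equilibrium of the game with sharing, because either client gains by raising its own price slightly. Enforcing them would take a regulator who knows the demand curve. This leads to our first question.

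**Key Question 1:** *Can competing clients share revenue without changing their equilibrium prices, under a rule that does not know customer demand?*

For two clients who divide all revenue between themselves, the answer turns out to be no. A federation, however, has a server and may have further clients. Either can hold money that neither of two close rivals can safely receive.

**Key Question 2:** *With such a third party, how much of each client's promised share can be paid without affecting prices?*

### A. Solutions and Key Contributions

We use the market of [1], with any log-concave valuation density and any number of clients with distinct accuracies. Rules make non-negative payments that depend only on the contributions, the accuracy ranking, prices, and sales. Contribution weights are positive, and all equilibria are pure.

- *A Stake That Does Not Soften Competition:* Let the leader charge $p_1$ and earn $R_1$, and let the runner-up charge $p_2$. The runner-up's competitive price maximizes $e^{-p_2/p_1}R_1$ (Lemma 2).
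- *Impossibility for Two Clients Alone:* A price-neutral rule that pays out all revenue leaves each client with exactly its own equilibrium revenue. We assume no continuity or monotonicity of the rule (Theorem 1).
- *The Optimal Duopoly Rule:* If the server may keep a remainder but never runs a deficit, we find the exact optimal guarantee for each weight vector, and a rule that attains it. Each client can always receive 85% of its share. For some weights, no such rule guarantees 87% (Theorem 2).
- *Recovering the Contribution Game:* For two clients and uniform valuations, a deficit-free price-neutral rule induces the contribution game that [1] obtains by assumption, up to a flat 10% commission (Theorem 3).
- *Exact Balance From Three Clients On:* A closed-form price-neutral rule pays out all revenue. The runner-up receives more than $2/3$ of its share, and every other client more than $3/4$ (Theorem 4).

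Section II discusses earlier work, and Section III sets up the model. Section IV analyzes pricing without sharing. Sections V and VI treat duopoly and oligopoly, Section VII gives numerical illustrations, and Section VIII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Cross-Silo FL

The model of [1] has been extended to oligopoly with model differentiation [2] and to market entry [3]. Tsoy and Konstantinov [4] study when competitors gain from sharing data. Werner, Karimireddy, and Jordan [5] schedule model updates so that neither duopolist loses revenue. Colin-Mourre, Garrido-Lucero, and Loiseau [6] design data exchanges that preserve relative market shares when firms compete on quality alone. Nguyen, Huynh, and Pham [7] give budget-balanced payments among competitors, with rivalry described by fixed intensity parameters.

*To our knowledge, earlier work has not asked which divisions of realized revenue leave the pricing equilibrium intact, or how close they can come to the shares proposed in [1].*

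### B. Business Competition

Our market is the vertical differentiation model [8], and our use of log-concavity for equilibrium existence follows Caplin and Nalebuff [9]. Financial stakes in rivals are known to soften competition [10], [11]. Under localized competition, common ownership matters through neighboring firms [12], a fact we use in Section VI.

Foros, Hagen, and Kind [13] use price-dependent profit sharing for the opposite purpose to ours, namely to make retailers maximize joint profit. Rey and Tirole [14] study price caps as a form of cooperation that demands little information from a regulator. Reading demand slopes off first-order conditions is standard in merger analysis [15].

We also borrow two ideas from Holmström. Incentive constraints determine payments along connected families of environments [16], and a party that absorbs a budget surplus can restore incentives [17].

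*The new elements here are the exponential discount, the optimal guarantee, and the contrast between two and three clients.*

## III. Model

### A. Cross-Silo FL Process and Customers

There are $N\ge2$ clients. Client $n$ contributes an amount $x_n$ of data at privacy cost $C_n(x_n)$. After training and fine-tuning, its model has accuracy $A_n=A_n(\boldsymbol x)$. It then posts a price $p_n\ge0$, and serving customers is costless.

A customer with valuation $\theta$ selects the option with the largest payoff $\theta A_n-p_n$. Not buying is option $N+1$, with $A_{N+1}=p_{N+1}=0$.

**Assumption 1:** The accuracies are distinct and positive, and clients are labeled so that $1\ge A_1>\dots>A_N>0$.

**Assumption 2:** Valuations have a density $h$ that is positive, continuous, and log-concave on some interval $[0,\theta_{\max}]$, and zero elsewhere. The total mass of customers is arbitrary.

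Assumption 2 covers the uniform density of [1], as well as truncated normal and exponential densities. A *market* is a pair $(\boldsymbol A,h)$ satisfying both assumptions. We call client 1 the *leader* and client 2 the *runner-up*.

### B. Clients' Revenues

Let $q_n(\boldsymbol p)$ be the mass of customers who buy from client $n$. Write $R_n=p_nq_n$ and $R=\sum_nR_n$. A *competitive equilibrium* is a pure Nash equilibrium of the pricing game with payoffs $R_n$.

A *record* is a vector $b=(\boldsymbol p,\boldsymbol q)\in[0,\infty)^{2N}$. It is *competitive* if it arises at a competitive equilibrium of some market. Table I lists the functions of a record that we use.

**TABLE I. Key Notations**

| Symbol | Definition | Meaning |
|---|---|---|
| $z$ | $p_2/p_1$ | price ratio |
| $y$ | $q_2/q_1$ | sales ratio |
| $E$ | $e^{-z}R_1$, and $0$ if $p_1=0$ | discounted leader revenue |
| $P$ | $p_2(q_1+q_2)$ | the top two clients' sales valued at $p_2$ |

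### C. Sharing Rules

As in [1], the contributions determine weights $g_n=g_n(\boldsymbol x)$ with sum one. We take all weights to be positive. Client $n$'s *promised share* is $g_nR$.

For fixed $\boldsymbol x$, a *sharing rule* is any map $U$ from records to $[0,\infty)^N$. Client $n$ receives $U_n(b)$ in place of $R_n$. The rule knows the accuracy ranking through the labels. It does not know $h$, the number of potential customers, or the accuracies of the privately fine-tuned models.

**Definition 1 (Budget):** A rule is *feasible* if $\sum_nU_n\le R$ at every record, in which case the server keeps the difference. It is *balanced* if equality always holds.

**Definition 2 (Price Neutrality):** A rule is *price-neutral* if, in every market, the pure Nash equilibria of the pricing game with payoffs $U_n$ are exactly the competitive equilibria. It is *weakly price-neutral* if, in every market, each competitive equilibrium remains an equilibrium.

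**Definition 3 (Guarantee):** A rule *guarantees* $c$ if $U_n\ge c\,g_nR$ for all $n$ at every competitive record.

Our constructions are price-neutral, and our impossibility results hold even for weakly price-neutral rules.

### D. Three-Stage Game Formulation

Clients choose contributions in Stage I and prices in Stage II, and customers purchase in Stage III. The clients know the market. Client $n$'s profit is $W_n=U_n-C_n(x_n)$. The privacy cost is sunk by Stage II, so it matters only in Section V-C.

## IV. Solving Price Competition

### A. Stage III: Customer Purchasing

Define
$$G(\theta)=\int_\theta^\infty h,\qquad \Delta_n=A_n-A_{n+1},\qquad \theta_n=\frac{p_n-p_{n+1}}{\Delta_n},\qquad w_n=\frac{h(\theta_n)}{\Delta_n},$$
with $\theta_0=\theta_{\max}$ and $w_0=0$. Customers with higher valuations choose more accurate models. Hence, if all revenues are positive, then $0<\theta_N<\dots<\theta_1<\theta_{\max}$ and $q_n=G(\theta_n)-G(\theta_{n-1})$.

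### B. Stage II: Client Pricing

**Lemma 1:** Every market has a competitive equilibrium. A price vector is a competitive equilibrium if and only if, for all $n$, we have $R_n>0$ and $\partial R_n/\partial p_n=0$. The latter condition reads
$$q_n=p_n(w_{n-1}+w_n).\tag{1}$$

The next lemma underlies all our constructions.

**Lemma 2 (Exponential Discount):** In any market, suppose that $R_1>0$, $q_2>0$, and $\partial R_1/\partial p_1=0$ at $\boldsymbol p$. Then $\partial E/\partial p_2=0$ at $\boldsymbol p$. Moreover, every $\boldsymbol p'$ with $p_1'=p_1$ satisfies
$$E(\boldsymbol p')\le E(\boldsymbol p).\tag{2}$$

*Insights:* An optimizing leader loses sales at the proportional rate $1/p_1$ when it raises its price. Its sales depend locally only on $p_1-p_2$, so it gains sales at the same rate when $p_2$ rises. The factor $e^{-p_2/p_1}$ cancels this gain without using any demand parameter. Log-concavity turns the local cancellation into the global bound (2).

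### C. Competitive Records in Duopoly

Let $f(y)=(1+y)\ln(1+y)$.

**Proposition 1:** For $N=2$, the set of competitive records is
$$\mathcal B=\{b\in(0,\infty)^4:\ z<y,\ \ f(y)+zy<1\}.\tag{3}$$

The set $\mathcal B$ is open. A small price deviation in one market thus produces a record that is competitive in another, so a rule cannot simply detect and punish it.

## V. Duopoly With Price-Neutral Sharing

### A. Stage II: Sharing Without a Third Party

**Theorem 1 (No Balanced Sharing):** Let $N=2$. Suppose that a sharing rule is weakly price-neutral and satisfies $U_1+U_2=R$ at every competitive record. Then $U_1=R_1$ and $U_2=R_2$ at every competitive record.

This answers Key Question 1 for two clients on their own. Any royalty, however it depends on prices and sales, either vanishes in equilibrium or destroys a competitive equilibrium in some market. A fixed fee is unavailable because it would exceed the payer's revenue in a small enough market.

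### B. Stage II: Optimal Sharing Through the Server

For a record with positive entries, let $\eta$ and $\zeta$ be the unique positive solutions of
$$f(\eta)+\frac{P}{R_1}\cdot\frac{\eta}{1+\eta}=1,\qquad \zeta^2e^{\zeta}=\frac{R_2}{E}.\tag{4}$$
Define two substitutes for total revenue, and a constant:
$$\Psi_1=R_1+\frac{\eta}{1+\eta}P,\qquad \Psi_2=R_2+e^\zeta E,\qquad c(\boldsymbol g)=\inf_{\mathcal B}\frac{R}{g_1\Psi_1+g_2\Psi_2}.\tag{5}$$
The last ratio depends on the record only through $(z,y)$.

**Theorem 2 (Optimal Guarantee):** Let $N=2$ and $g_1,g_2>0$.

(i) The following rule is feasible and price-neutral, and it guarantees $c(\boldsymbol g)$:
$$U_n(b)=c(\boldsymbol g)\,g_n\cdot\begin{cases}\Psi_n,&b\in\mathcal B,\\ R_n,&b\notin\mathcal B.\end{cases}\tag{6}$$

(ii) No feasible, weakly price-neutral sharing rule guarantees more than $c(\boldsymbol g)$.

(iii) We have $0.85\le c(\boldsymbol g)<1$, and $c^*=\inf_{\boldsymbol g}c(\boldsymbol g)$ satisfies $0.85\le c^*<0.87$.

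*Insights:* At equilibrium, the leader's price has no first-order effect on $(R_1,P)$, and the runner-up's price has none on $(R_2,E)$. The quantity $\Psi_n$ is the supremum of the total revenues consistent with client $n$'s pair. Each client is therefore paid from an estimate of total revenue that it cannot improve by changing its price. The server keeps at most 15% of equilibrium revenue. For given accuracies, every customer makes the same purchase at the same price as without sharing.

### C. Stage I: Client Data Contribution

The same method can be tuned to uniform valuations. Let $\omega>0$ solve $\omega e^\omega=2R_2/E$, and put
$$\Phi_1=R_1+P/3,\qquad \Phi_2=R_2+e^\omega E.\tag{7}$$
For $a>0$, let $U^a$ pay client $n$ the amount $ag_n\Phi_n$ on $\mathcal B$ and $ag_nR_n$ elsewhere.

**Theorem 3 (Contribution Game):** Let $N=2$ and $g_1,g_2>0$. The rule $U^a$ is price-neutral and pays at most $\frac{10}{9}aR$ in total, so it is feasible for $a\le0.9$. If valuations are uniform, client $n$'s profit at the Stage II equilibrium is
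$$W_n(\boldsymbol x)=a\,g_n(\boldsymbol x)\,[R_1(\boldsymbol x)+R_2(\boldsymbol x)]-C_n(x_n),\tag{8}$$
where $R_1(\boldsymbol x)$ and $R_2(\boldsymbol x)$ are the competitive revenues.

If the accuracies tie, we suspend sharing. Bertrand competition then gives zero revenue, and (8) still holds. If a weight is zero, the rule remains weakly price-neutral.

*Insights:* At $a=1$, (8) is exactly the payoff in [1, Eq. (23)], although the server may run a deficit when valuations are not uniform. At $a=0.9$ there is never a deficit, and Stage I has the same equilibria as the game in [1] with privacy costs multiplied by $10/9$. That game can thus be played by clients who set their prices freely.

## VI. Oligopoly With Price-Neutral Sharing

With three or more clients, the third-ranked client can hold the remainder. Consider the rule
$$\begin{aligned}
U_1&=g_1R_1, & U_2&=R_2+g_2E,\\
U_3&=R_3+g_3R_1+g_2(R_1-E),\qquad & U_n&=R_n+g_nR_1\quad(n\ge4).
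\end{aligned}\tag{9}$$

**Theorem 4 (Balanced Sharing):** For every $N\ge3$ and all positive weights, rule (9) is balanced and price-neutral. At every competitive record,
$$U_2>\tfrac23\,g_2R,\qquad U_n>\tfrac34\,g_nR\quad(n\ne2).$$

*Insights:* The proof shows that the leader earns more than three quarters of all revenue, however many clients there are. It is therefore enough to share the leader's revenue. Clients $3,\dots,N$ have no marginal customers in common with the leader, so they can hold ordinary stakes in it. Only the runner-up's stake needs the discount.

## VII. Numerical Results

### A. Comparison of Sharing Rules

Take a unit mass of customers uniform on $[0,1]$, accuracies $(0.9,0.6)$, and equal weights. Table II evaluates the equilibria, using [1, Theorem 5] for proportional sharing.

**TABLE II. Equilibrium Outcomes**

| Rule | Prices | Sales | Payments | Customer surplus |
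|---|---|---|---|---|
| No sharing | (0.18, 0.06) | (0.6, 0.3) | (0.108, 0.018) | 0.297 |
| $U_n=g_nR$ | (0.45, 0.30) | (0.5, 0) | (0.1125, 0.1125) | 0.1125 |
| $U^{0.9}$ | (0.18, 0.06) | (0.6, 0.3) | (0.0567, 0.0567) | 0.297 |

**Observation 1:** Both sharing rules equalize the payments in this example. Proportional sharing removes about 62% of customer surplus, whereas $U^{0.9}$ removes none.

### B. The Worst-Case Guarantee

By the proof of Theorem 2, $c^*$ is the infimum of $R/\Psi_2$ along the boundary curve $f(y)+zy=1$ of $\mathcal B$. Table III evaluates this ratio.

**TABLE III. The Ratio on the Boundary**

| $y$ | 0.60 | 0.65 | 0.70 | 0.71 | 0.72 | 0.74 |
|---|---|---|---|---|---|---|
| $R/\Psi_2$ | 0.9466 | 0.8986 | 0.8712 | 0.8697 | 0.8704 | 0.8823 |

**Observation 2:** These values indicate $c^*\approx0.8697$. The proved bounds are those in Theorem 2(iii).

## VIII. Conclusion

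In vertically differentiated markets with log-concave valuations, revenue can be shared without changing the pure price equilibria and without knowing demand. Two clients need a third party to do so, and (5) gives the best guarantee they can obtain without a deficit. Three or more clients can do so with an exactly balanced budget.

We do not claim that the constants in Theorem 4 are optimal. Our analysis takes participation and truthful records as given, and it does not cover mixed or repeated pricing. The impossibility results concern the rules of Section III-C, so mechanisms that also use measured accuracies or client reports may do better.

## Appendix

We use three standard results.

- *Prékopa's theorem* [18]: integrating a log-concave function on $\mathbb R^2$ over one variable gives a log-concave function of the other.
- *Debreu–Fan–Glicksberg theorem* [19]: a game with finitely many players, compact intervals as strategy sets, and continuous payoffs that are quasi-concave in the player's own strategy has a pure equilibrium.
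- *Chow–Rashevskii theorem* [20]: suppose that some smooth vector fields on a connected manifold, together with their iterated Lie brackets, span every tangent space. Then any two points are joined by finitely many integral curves of those fields, each traversed in either direction.

By Prékopa's theorem, $G$ is log-concave on $\mathbb R$. Writing $\lambda=h/G$, we obtain
$$G(\theta')\le G(\theta)\,e^{\lambda(\theta)(\theta-\theta')}\qquad\text{for }\theta\in(0,\theta_{\max}),\ \theta'\in\mathbb R.\tag{10}$$
Moreover, $\lambda$ is strictly increasing. Indeed, in
$$\frac1{\lambda(\theta)}=\int_0^{\theta_{\max}-\theta}\frac{h(\theta+u)}{h(\theta)}\,du$$
the positive integrand is non-increasing in $\theta$, and the range of integration shrinks.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Sales are continuous in prices because the accuracies are distinct. Fix the rivals' prices. The pairs $(\theta,p_n)$ for which option $n$ is optimal form a convex set, so $q_n$ is log-concave in $p_n$ by Prékopa's theorem. Hence $R_n$ is also log-concave in $p_n$. Prices above $\theta_{\max}$ sell nothing, so the Debreu–Fan–Glicksberg theorem gives an equilibrium.

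Next we record an entry property:

(∗) *If $p_1,\dots,p_{n-1}>0$, then client $n$ has positive sales at all sufficiently small positive prices.*

To see this, fix a small $\delta>0$. At $p_n=0$, all types in $[\delta,2\delta]$ strictly prefer $n$ to every other option, and this persists for small $p_n$.

By (∗) and induction on $n$, all equilibrium revenues are positive. The formulas of Section IV-A then hold nearby and give (1). Conversely, a stationary point at which a log-concave function is positive is a global maximum. ∎

*Proof of Lemma 2.* Clients 1 and 2 both have positive sales near $\boldsymbol p$, so $q_1=G(\theta_1)$ there. The leader's first-order condition gives
$$\lambda(\theta_1)=\Delta_1/p_1,\qquad \theta_1\lambda(\theta_1)=1-z.\tag{11}$$
Thus $\partial\ln E/\partial p_2=\lambda(\theta_1)/\Delta_1-1/p_1=0$.

At any prices, the leader's customers prefer it to client 2. By (10) and (11),
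$$q_1(\boldsymbol p')\le G\Big(\frac{p_1-p_2'}{\Delta_1}\Big)\le q_1(\boldsymbol p)\,e^{(p_2'-p_2)/p_1},$$
which is (2). ∎

### B. Proof of Proposition 1

*Necessity.* By (1),
$$\theta_1h(\theta_1)=q_1(1-z),\qquad \theta_2h(\theta_2)=p_2w_2=q_1(y-z).\tag{12}$$
Hence $y>z$. Since $\lambda$ is strictly increasing,
$$\ln(1+y)=\int_{\theta_2}^{\theta_1}\lambda<\theta_1\lambda(\theta_1)-\theta_2\lambda(\theta_2)=1-z-\frac{y-z}{1+y}=\frac{1-zy}{1+y}.\tag{13}$$

*Sufficiency.* Let $b\in\mathcal B$. Since $f(0.764)>1$, we have $z<y<0.764$. By rescaling valuations and customer mass, we may take $p_1=q_1=1$. Consider the equation
$$(y-z)e^{-t}+\frac{yt}{e^t-1}=1-z,\tag{14}$$
where $t/(e^t-1)$ equals $1$ at $t=0$. The left side is smooth, has negative derivative, and falls from $\infty$ to $0$. So (14) has a unique solution $t\in\mathbb R$, which is smooth in $(z,y)$. At $t=\ln(1+y)$ the left side is below $1-z$, because $f(y)+zy<1$. Therefore $s:=(e^t-1)/y<1$.

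Set
$$\theta_1=1-z,\quad \theta_2=(y-z)e^{-t},\quad A_2=z/\theta_2,\quad A_1=A_2+1,\quad h(\theta)=e^{s(\theta_1-\theta)}.$$
Choose $\theta_{\max}$ so that $\int_{\theta_1}^{\theta_{\max}}h=1$, which is possible because $s<1$.

The prices $(1,z)$ have thresholds $\theta_1$ and $\theta_2$. By (14), $\theta_1-\theta_2=yt/(e^t-1)>0$, so $h(\theta_2)=e^t$ and $\int_{\theta_2}^{\theta_1}h=y$. Thus sales are $(1,y)$, with $w_1=1$ and $w_2=(y-z)/z$, and (1) holds.

Finally, divide the accuracies by $A_1$ and multiply all valuations by $A_1$. This changes no purchase and ensures Assumption 1. We call the resulting market $M(b)$. Its parameters depend smoothly on $b$. ∎

### C. Necessary and Sufficient Conditions for Neutrality

Throughout this subsection $N=2$. By (1), a change in $p_n$ at a competitive equilibrium moves the record with velocity $v_n$, where
$$v_1=\partial_{p_1}-\frac{q_1}{p_1}\partial_{q_1}+\frac{q_1}{p_1}\partial_{q_2},\qquad v_2=\partial_{p_2}+\frac{q_1}{p_1}\partial_{q_1}-\frac{q_2}{p_2}\partial_{q_2}.$$
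The field $v_1$ preserves $p_2$, $R_1$, and $Q:=q_1+q_2$, and hence also $P$. The field $v_2$ preserves $p_1$, $R_2$, and $E$.

For a function $F$ on $\mathcal B$, let $\underline F(b)$ and $\overline F(b)$ be the limits, as $\delta\downarrow0$, of its infimum and supremum over the ball of radius $\delta$ about $b$. Thus $\underline F\le F\le\overline F$.

**Lemma 3:** If $U$ is weakly price-neutral, then $\underline U_n$ and $\overline U_n$ are constant along each integral curve of $v_n$ in $\mathcal B$.

*Proof.* Let $D_\epsilon(b)$ be the record obtained in $M(b)$ when client $n$ adds $\epsilon$ to its price. Weak neutrality gives
$$U_n(D_\epsilon(b))\le U_n(b).\tag{15}$$
Suppose the flow of $v_n$ carries $b_0$ to $b_1$ within $\mathcal B$ in time $\tau\in\mathbb R$. Take a compact neighborhood $K\subset\mathcal B$ of this arc. For small $|\epsilon|$, the map $D_\epsilon(b)$ is smooth in $(b,\epsilon)$, and uniformly on $K$,
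$$D_\epsilon(b)=b+\epsilon v_n(b)+O(\epsilon^2).$$

Choose $b^k\to b_0$ with $U_n(b^k)\to\underline U_n(b_0)$, and apply $D_{\tau/k}$ to $b^k$ a total of $k$ times. This is Euler's method with local error $O(k^{-2})$. For large $k$ the iterates stay in $K$, and the endpoints converge to $b_1$. By (15), $\underline U_n(b_1)\le\underline U_n(b_0)$. Exchanging $b_0$ and $b_1$ gives equality.

Since $D_0$ is the identity, the implicit function theorem gives maps $\widetilde D_\epsilon$ on $K$, for small $|\epsilon|$, with $D_{-\epsilon}(\widetilde D_\epsilon(b))=b$. They have the same first-order expansion as $D_\epsilon$, and (15) gives $U_n(\widetilde D_\epsilon(b))\ge U_n(b)$. Repeating the argument with $\widetilde D_\epsilon$ proves the claim for $\overline U_n$. ∎

**Lemma 4:** Let $F_1(R_1,P)$ and $F_2(R_2,E)$ be continuously differentiable on $(0,\infty)^2$, with $F_n\ge R_n$, $\partial F_n/\partial R_n>0$, and $\partial F_2/\partial E\ge0$. Let $U_n=a_nF_n$ on $\mathcal B$ and $U_n=a_nR_n$ elsewhere. This rule is weakly price-neutral if $a_1,a_2\ge0$, and price-neutral if $a_1,a_2>0$.

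*Proof.* Start from a competitive equilibrium, whose record lies in $\mathcal B$. A deviation by client $n$ does not raise $R_n$. If it leaves $\mathcal B$, it is therefore unprofitable, since $F_n\ge R_n$.

Suppose the deviation stays in $\mathcal B$. If the leader deviates, then $P=p_2G(p_2/A_2)$ is unchanged. If the runner-up deviates, then $E$ does not rise, by Lemma 2. In both cases $F_n$ does not rise.

Conversely, let $a_1,a_2>0$, and let $\boldsymbol p$ be an equilibrium under $U$. Suppose its record lies outside $\mathcal B$. Then $U_n\ge a_nR_n$ everywhere, with equality at $\boldsymbol p$, so each $p_n$ maximizes $R_n$. This makes $\boldsymbol p$ competitive and contradicts Proposition 1.

The record thus lies in the open set $\mathcal B$, and first-order conditions apply. The leader's condition gives $\partial R_1/\partial p_1=0$. Lemma 2 then gives $\partial E/\partial p_2=0$, so the runner-up's condition reduces to $\partial R_2/\partial p_2=0$. By Lemma 1, $\boldsymbol p$ is competitive. ∎

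### D. Proof of Theorem 1

The set $\mathcal B$ is connected. Indeed, $p_1$ and $q_1$ are free, $y$ ranges over an interval, and $0<z<\min\{y,(1-f(y))/y\}$.

Use the coordinates $(p_2,R_1,Q,q_1)$. Then $v_1$ is a nonzero multiple of $X=\partial_{q_1}$, and
$$\begin{aligned}
v_2&=\partial_{p_2}+q_1\partial_{R_1}+\Big(\frac{q_1^2}{R_1}-\frac{Q-q_1}{p_2}\Big)\partial_Q+\frac{q_1^2}{R_1}\partial_{q_1},\\
[X,v_2]&=\partial_{R_1}+\Big(\frac{2q_1}{R_1}+\frac1{p_2}\Big)\partial_Q+\frac{2q_1}{R_1}\partial_{q_1},\\
[X,[X,v_2]]&=\frac{2}{R_1}\big(\partial_Q+\partial_{q_1}\big).
\end{aligned}$$
These three fields and $X$ are linearly independent everywhere. By the Chow–Rashevskii theorem, any function that is constant along the integral curves of both $v_1$ and $v_2$ is constant on $\mathcal B$.

Let $T=U_2-R_2=R_1-U_1$ on $\mathcal B$. Then
$$\overline T=\overline U_2-R_2=R_1-\underline U_1,\qquad \underline T=\underline U_2-R_2=R_1-\overline U_1.$$
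Since $v_n$ preserves $R_n$, Lemma 3 shows that $\overline T$ and $\underline T$ are constant along both families of curves. They are therefore constant on $\mathcal B$.

Payments are non-negative, so $-R_2\le\underline T\le\overline T\le R_1$. Scaling both sales toward zero keeps a record in $\mathcal B$ and sends both revenues to zero. Hence $\underline T=\overline T=0$, and $T=0$. ∎

### E. Proof of Theorem 2

*Meaning of $\Psi_n$.* Fix $b\in\mathcal B$ and move forward along $v_1$. The ratio $z$ falls, $y$ rises, and $z(1+y)=P/R_1$ is constant. By (3) and (4), the curve stays in $\mathcal B$ until $y$ reaches $\eta$. Along the way, $R=R_1+Py/(1+y)$ increases strictly to $\Psi_1(b)$.

Now move forward from $b$ along $v_2$. The ratio $z$ rises and $zye^z=R_2/E$ is constant, so both $y$ and $zy$ fall. The curve stays in $\mathcal B$ until $y=z$, which occurs at $z=\zeta$. Along the way, $R=R_2+e^zE$ increases strictly to $\Psi_2(b)$.

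In particular, $\Psi_n>R$ on $\mathcal B$, and so $c(\boldsymbol g)<1$.

*Part (iii).* On $\mathcal B$ we have $z<y<\eta<1$. Hence
$$\frac{\Psi_1-R}{R_1}=\frac{z(\eta-y)}{1+\eta}\le\frac{\eta^2}{4(1+\eta)}<\frac18.$$
Next put $d=\zeta-z>0$. By (4),
$$(z+d)^2e^d=zy,\qquad \frac{R}{\Psi_2}=\frac{1+zy}{e^d+zy}\ge e^{-d}.\tag{16}$$
Since $(z+d)^2\ge4zd$, we get $de^d\le y/4<0.191$. At $d_0=\ln(1/0.85)$ we have $d_0e^{d_0}>0.191$, so $e^{-d}>0.85$. Thus $\Psi_n\le R/0.85$ for both clients, and $c(\boldsymbol g)\ge0.85$.

For the upper bound take $(z,y)=(0.116,0.71)$. Here $zy=0.08236$ and $f(y)<0.9175$, so the record lies in $\mathcal B$. As $0.266^2e^{0.15}<0.0823$, we have $d>0.15$ and $e^d>1.1618$. By (16),
$$R/\Psi_2<1.08236/1.24416<0.87.$$
Letting $g_2\to1$ gives $c^*<0.87$.

*Part (i).* Feasibility follows from the definition of $c(\boldsymbol g)$ on $\mathcal B$, and from $c(\boldsymbol g)<1$ elsewhere. The guarantee follows from $\Psi_n>R$.

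For neutrality we check the conditions of Lemma 4. Both $\Psi_n$ are smooth, and $\Psi_n\ge R_n$. At fixed $P$, the root $\eta$ increases with $R_1$, so $\partial\Psi_1/\partial R_1\ge1$. The root $\zeta$ increases with $R_2/E$, so $\partial\Psi_2/\partial R_2\ge1$. Finally, $\Psi_2=R_2(1+\zeta^{-2})$ increases with $E$.

*Part (ii).* Let $U$ be feasible and weakly price-neutral, with guarantee $c>0$. Since $R$ is continuous, $\underline U_n\ge cg_nR$ on $\mathcal B$. For any $b'$ on the $v_n$-curve through $b$, Lemma 3 gives
$$U_n(b)\ge\underline U_n(b)=\underline U_n(b')\ge cg_nR(b').$$
Taking the supremum over $b'$ yields $U_n\ge cg_n\Psi_n$. Feasibility now implies $c(g_1\Psi_1+g_2\Psi_2)\le R$ throughout $\mathcal B$, so $c\le c(\boldsymbol g)$. ∎

### F. Proof of Theorem 3

The root $\omega$ is smooth and increasing in $R_2/E$, and $\Phi_2=R_2+e^\omega E=R_2(1+2/\omega)$. The first expression gives $\partial\Phi_2/\partial R_2\ge1$, and the second gives $\partial\Phi_2/\partial E\ge0$. The conditions on $\Phi_1$ are immediate, so Lemma 4 gives neutrality.

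If $h$ is constant, (12) gives $q_2=h\theta_1-h\theta_2=q_1(1-y)$, so $y=1/2$. Then $P/3=R_2$ and $\omega=z$. Hence $\Phi_1=\Phi_2=R$, which proves (8).

It remains to show that $\Phi_n\le\frac{10}9R$ on $\mathcal B$. As $z<y$,
$$\Phi_1-R=\tfrac13R_1z(1-2y)\le R_1/24.$$
Put $u=e^{\omega-z}$, so that $\Phi_2-R=R_1(u-1)$ and $(z+\ln u)u=2zy$. The inequality $u\ln u\ge u-1$ gives
$$(1+z)(u-1)\le z(2y-1).$$
If $y\le1/2$, then $u\le1$. If $y>1/2$, the tangent to the convex function $f$ at $1/2$ gives $f(y)>0.608+0.7(2y-1)$. Then (3) implies $0.7(2y-1)+0.5z<0.392$. By the AM–GM inequality,
$$z(2y-1)<0.196^2/0.35<1/9,$$
and so $u-1<1/9$. ∎

### G. Proof of Theorem 4

The payments (9) are non-negative because $E\le R_1$, and they sum to $R$. For $n\ge3$, write $U_n=R_n+\beta_nR_1$, where $\beta_n\ge0$ depends on the record only through $p_1$ and $p_2$.

*Step 1: Competitive equilibria survive.* No deviation raises the deviator's own revenue. By (2), the runner-up cannot raise $E$. By (2) with $p_2'=p_2$, no client $n\ge3$ can raise $R_1$. Hence no deviation is profitable.

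*Step 2: The runner-up sells in every equilibrium under (9).* Let $\boldsymbol p$ be such an equilibrium. The leader maximizes $R_1$, so $R_1>0$ by (∗).

Suppose $q_2=0$. Let $\theta^*\in(0,\theta_{\max})$ be the lowest type that buys from the leader. Let $j\in\{3,\dots,N+1\}$ be the option chosen by the types just below $\theta^*$. Put
$$\bar p=p_1-\theta^*\Delta_1=p_j+\theta^*(A_2-A_j)>0.$$
At the price $\bar p-\epsilon$, for small $\epsilon>0$, client 2 wins the types between $\theta^*-\epsilon/(A_2-A_j)$ and $\theta^*+\epsilon/\Delta_1$. Since $q_2=0$, it follows that $p_2\ge\bar p$. The masses won from options 1 and $j$ are
$$m_1=\frac{\epsilon h(\theta^*)}{\Delta_1}+o(\epsilon),\qquad m_j=\frac{\epsilon h(\theta^*)}{A_2-A_j}+o(\epsilon).$$
Using the two expressions for $\bar p$, the deviation earns revenue $p_1m_1+p_jm_j+o(\epsilon)$.

The discount factor $e^{-z}$ rises, so $E$ falls by at most $p_1m_1$. Thus $U_2$ rises by at least $(1-g_2)p_1m_1+o(\epsilon)$. This is positive for small $\epsilon$, a contradiction.

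*Step 3: Every equilibrium under (9) is competitive.* Since $q_2>0$ and the leader maximizes $R_1$, Lemma 2 applies and gives $\partial U_2/\partial p_2=\partial R_2/\partial p_2$. At $p_2=0$ this derivative would be $q_2>0$. Hence $p_2>0$, $R_2>0$, and $\partial R_2/\partial p_2=0$.

Suppose $n\ge3$ is the first index with $R_n=0$. We find a price that gives client $n$ positive revenue and leaves client 2 with positive sales.

- If $q_n>0$, then $p_n=0$, and a small increase works.
- If $q_n=0$, then (∗) and continuity give a positive price at which client $n$'s sales lie strictly between $0$ and the original $q_2$.

As long as client 2 sells, the leader's sales remain $G(\theta_1)$. The deviation therefore raises $U_n$, a contradiction.

So all revenues are positive. For $n\ge3$, the revenue $R_1$ is locally independent of $p_n$, and hence $\partial R_n/\partial p_n=0$. By Lemma 1, $\boldsymbol p$ is competitive.

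*Step 4: The guarantee for $n\ne2$.* At a competitive equilibrium, prices decrease with the index, so $0<z<1$. By (10) and (11), $G(0)\le q_1e^{1-z}$. Therefore
$$R-R_1\le p_2\,(G(0)-q_1)\le R_1\,z(e^{1-z}-1).$$
The concave function $z(e^{1-z}-1)$ on $[0,1]$ has maximum $(1-u)^2/u$, where $ue^u=1$. Since $0.567<u<1$, this maximum is below $1/3$. Thus $R_1>\frac34R$, and $U_n\ge g_nR_1>\frac34g_nR$ for $n\ne2$.

*Step 5: The guarantee for the runner-up.* By (1),
$$p_2^2w_2=R_2-z^2R_1.$$
This is positive, so $y>z$. Then $1+z<1+y\le G(0)/q_1\le e^{1-z}$, which forces $z<0.6$.

We also have $\theta_2\lambda(\theta_2)<\theta_1\lambda(\theta_1)<1$. Using (10) and $e^t-1\le2t$ on $[0,1]$,
$$G(0)-G(\theta_2)\le2\theta_2h(\theta_2)=2(p_2-p_3)w_2.$$
It follows that
$$\sum_{n\ge3}R_n\le2p_3(p_2-p_3)w_2\le\tfrac12p_2^2w_2=\tfrac12(R_2-z^2R_1).$$
Consequently,
$$3(R_2+E)-2R\ge R_1\,(3e^{-z}+z^2-2).$$
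The last factor decreases on $[0,0.6]$ and exceeds $0.006$ at $z=0.6$. Hence $U_2\ge g_2(R_2+E)>\frac23g_2R$. ∎
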